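# Horizon-Free Reinforcement Learning From Returns Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

In tabular reinforcement learning with normalized returns, regret need not depend on the horizon $H$. Existing proofs require rewards that are nonnegative, additive, and revealed step by step. Where the agent is scored only once per episode, known guarantees grow with $H$. We show that this growth is unnecessary. With $S$ states, $A$ actions, unknown stationary transitions, and a score in $[0,1]$ whose mean is linear in $d$ arbitrary trajectory features, expected regret $O((S\sqrt A+d)\sqrt K\log(2SAdK))$ is achievable over $K$ episodes, for every $H$. For additive rewards of any sign and size this is $\tilde O(SA\sqrt K)$, and we prove a lower bound that matches it for large $K$. The main tool is a waiting-time argument that converts elapsed time into an intrinsic reward.

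## 1 Introduction

Many learning agents act for a long time and are then judged by a single number. Deciding which actions deserve credit for that number is commonly regarded as what makes long tasks hard. Jiang and Agarwal [11] asked whether the horizon causes any statistical difficulty once returns are normalized to $[0,1]$, and a sequence of papers has shown that it does not [17, 19, 14, 21, 23].

Those papers, however, reveal each reward when it is earned, and they forbid a later penalty from cancelling an earlier gain. Neither property survives reward shaping. Forbes et al. [8] show that an agent can be paid a history-dependent bonus and charged for it in the last step without changing the optimal policies. After such a change, the individual rewards can be meaningless and only the return is intact. We therefore ask the question of Jiang and Agarwal for a learner that sees **only the return**. To our knowledge this case has remained open. We prove three results.

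1. **The entire trajectory distribution can be learned at no cost in the horizon.** After $\tilde O(S^2A/\varepsilon^2)$ episodes, one model is $\varepsilon$-accurate in total variation for all history-dependent policies (Theorem 1).

2. **Returns alone suffice for horizon-free regret.** This holds for signed and for non-Markovian rewards, with no bound on individual rewards or features (Theorem 2).

3. **The best horizon-free rate for additive rewards is $\tilde\Theta(SA\sqrt K)$**, once $K$ exceeds a polynomial in $SA$ (Theorem 3).

In our bounds, $\tilde O$ never hides a function of $H$. The guarantees are statistical, and we do not claim computational efficiency.

## 2 Related Work

We draw on horizon-free learning and note a parallel with reward shaping. We review them in turn and fix notation along the way.

### 2.1 Horizon-Free Reinforcement Learning

An MDP has $S$ states, $A$ actions and a fixed initial state $s_1$. Each state-action pair $z$ has an unknown next-state distribution $P_z$ that does not depend on time. An episode produces a trajectory $\tau=(s_1,a_1,\dots,s_H,a_H,s_{H+1})$, and we write $z_t=(s_t,a_t)$. A trajectory is *possible* if all its transitions have positive probability. Policies may depend on the whole history. We take them to be deterministic, since randomized policies are mixtures of these.

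For observed nonnegative rewards summing to at most one, Wang et al. [17] obtained sample complexity polylogarithmic in $H$. Zhang, Ji and Du [19] obtained regret $\sqrt{SAK}+S^2A$ up to factors polylogarithmic in $SAHK$. Li, Wang and Yang [14] removed $H$ entirely, at a cost exponential in $S$. Zhang, Ji and Du [21] then achieved $\tilde O(\sqrt{S^9A^3K})$, and Li and Yang [15] relaxed the normalization to hold in expectation. Zhou et al. [23] recently proved $\tilde O(\sqrt{SAK}+S^8A^3)$. For reward-free exploration with additive rewards, $S^2A/\varepsilon^2$ episodes are necessary [12], and sufficient up to logarithms that include $H$ [20].

The obstacle in this literature is that a visit count can double $\log H$ times. Following [21], we deal with it through an initial phase that brings counts close to
$$U(z)=\max_\pi\ \mathbb E_\pi\,\#\{t\le H: z_t=z\}.$$
That work relies on approximation by stationary policies and on multiplicative perturbation bounds. We use a waiting-time argument instead.

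### 2.2 Potential-Based Shaping and Once-Per-Episode Feedback

Ng, Harada and Russell [16] introduced shaping terms that, without discounting, take the form $F_t=\Phi_{t+1}-\Phi_t$. Forbes et al. [8] allow $\Phi_t$ to depend on arbitrary variables, including the history and earlier training data, subject to a boundary condition in expectation. They also observe that any reward stream is the potential difference of its own return-to-go. The credit in Section 3.2 resembles such shaping of the stream that pays one unit per time step. Redistributing a fixed return within an episode also underlies RUDDER [2].

Learning from one score per episode was studied by Efroni, Merlis and Mannor [7] for additive rewards, by Chatterji et al. [4] for a logistic model of the trajectory, and by Chen et al. [5] with function approximation. For unknown transitions, their bounds are polynomial in $H$ even after normalization. The same holds for the bound of Zhang et al. [22], which allows time-dependent transitions. Our feedback model is the following.

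**Assumption 1.** After episode $k$ the learner sees $\tau_k$ and a score $Y_k\in[0,1]$. Whatever policy is played, the mean of $Y_k$ given $\tau_k$ and all earlier episodes is
$$\mu(\tau_k)=\langle\theta,\phi(\tau_k)\rangle,$$
where the map $\phi$ into $\mathbb R^d$ is known and $\theta$ is unknown.

Thus $\mu\in[0,1]$ on possible trajectories. We assume no bound on $\theta$ or $\phi$. Three special cases are:

- Additive rewards $r(s,a)$ of either sign, where $\phi$ lists the visit counts and $d=SA$.
- Additive rewards $r(s,a,s')$, where $d=S^2A$.
- Any known objective on trajectories with values in $[0,1]$, where $d=1$.

The learner knows $S,A,H,K$, and its regret is
$$\mathrm{Reg}(K)=K\max_\pi\mathbb E_\pi\mu-\mathbb E\sum_{k\le K}\mu(\tau_k).$$

## 3 Main Results

Section 3.1 bounds the effect of model error on whole trajectories. Section 3.2 constructs the intrinsic reward and proves that it permits horizon-free exploration. Section 3.3 turns this into a regret bound. Throughout,
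$$\Lambda=(4SAK)^2,\qquad L=2\ln\Lambda,\qquad \beta=8SL,\qquad \Gamma=41S^2AL^2 .$$

### 3.1 Comparing Models Along Whole Trajectories

Write $h(p,q)=\|\sqrt p-\sqrt q\|_2$, so that $h^2\le2$. We need a truncated form of Hellinger subadditivity (compare [10]), which is proved in Appendix A.

**Lemma 1 (Change of Model).** *Let $\mathbb P$ and $\mathbb Q$ be the trajectory laws of one policy under history-dependent next-state distributions $p_t$ and $q_t$. Suppose $h^2(p_t,q_t)\le b_t$, where $b_t$ depends on the history through $z_t$. Let $u=\min\{1,\sum_t b_t\}$. Then every function $g$ from trajectories to $[0,1]$ satisfies*
$$\left|\sqrt{\mathbb E_{\mathbb Q}g}-\sqrt{\mathbb E_{\mathbb P}g}\right|\le4\sqrt{\mathbb E_{\mathbb P}u}.\tag{1}$$
*Consequently,*
$$\mathbb E_{\mathbb Q}g\le2\,\mathbb E_{\mathbb P}g+32\,\mathbb E_{\mathbb P}u,\qquad |\mathbb E_{\mathbb Q}g-\mathbb E_{\mathbb P}g|\le8\sqrt{\mathbb E_{\mathbb P}u}.\tag{2}$$

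As in $E^3$ [13], the learner divides the pairs into two groups. It keeps a shrinking set $B$ of *uncertified* pairs, and calls the others *certified*. All the following objects are updated between episodes only.

Let $N(z)$ count the visits to $z$, and let $\bar N(z)=\max\{1,N(z)\}$. Let $\hat P_z$ be the empirical distribution of the first $2^{\lfloor\log_2N(z)\rfloor}$ successors of $z$, chosen arbitrarily if $N(z)=0$. For certified $z$, define
$$\mathcal P_z=\{p:\ h^2(p,\hat P_z)\le\beta/(4\bar N(z))\}.$$
For $z\in B$, let $\mathcal P_z$ contain all distributions. These sets are *valid* if $P_z\in\mathcal P_z$ for every $z$.

A *plan* is a policy together with a history-dependent choice of next-state distributions from the sets $\mathcal P_z$, as in the extended MDP of [9]. Optimal plans exist by compactness. Under validity, every policy paired with the true transitions is a plan.

Given a plan, define its *hybrid law* $\mathbb Q$ by using the plan's distributions at certified pairs and the true ones at pairs in $B$. Let $\mathbb P$ be the true law of the same policy. Under validity, the triangle inequality shows that Lemma 1 applies to $\mathbb P$ and $\mathbb Q$ with
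$$u(\tau)=\min\Big\{1,\sum_{t:\,z_t\notin B}\frac{\beta}{\bar N(z_t)}\Big\}.\tag{3}$$
Uncertified pairs contribute nothing to Equation 3, however often they are visited.

### 3.2 Converting Elapsed Time to an Intrinsic Reward

We want to certify $z$ when $N(z)$ is within a factor $\mathrm{poly}(\Lambda)$ of the unknown $U(z)$. Consider the reward that pays one unit per step. Its return is $H$ under every policy. If shaping concentrates this reward on visits to $B$, then the amount paid per visit limits how many visits any policy can make.

Suppose $H\ge\Lambda$, and set $m=\lfloor H/\Lambda\rfloor\ge H/(2\Lambda)$. For a run started at state $y$, with steps numbered $1,2,\dots$, let $W$ be the smaller of $m$ and the first step that uses a pair in $B$. Define
$$f(y)=\min_{\text{plans from }y}\mathbb E\,W\ \in[1,m],$$
and call a minimizer the *return plan from $y$*.

Within an episode, a visit to $B$ at time $t$ is followed by a wait $W_t=\min\{m,t'-t\}$, where $t'$ is the time of the next visit. Take as potential the expected remainder of this wait under the return plan. This potential depends on the history and on the training data. It equals $f(s_{t+1})$ when the wait begins and zero when the wait ends. Shaping therefore pays $f(s_{t+1})$ at the visit and leaves a balance of $W_t-f(s_{t+1})$. We call
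$$c(z)=\sum_{t:\,z_t=z}f(s_{t+1})$$
the *credit* that $z\in B$ earns in the episode.

The balance has mean zero under the return plan and, under validity, nonnegative mean under every real policy. These two boundary conditions give the following lemma.

**Lemma 2 (Credit Is Limited and Collectible).** *Suppose $H\ge\Lambda$ and the sets are valid.*

*(a) Every $z\in B$ satisfies $U(z)\sum_yP_z(y)f(y)\le2H$.*

*(b) Consider a plan that, after each visit to $B$ at a time $t$, switches to the return plan from $s_{t+1}$. Under its hybrid law, given any history up to a first visit at a time $t_1\le H-2m$, the total credit exceeds $m/2$ with probability at least $1/2$.*

*Proof.* (a) Fix a policy and extend it arbitrarily for $m$ steps beyond $H$. Condition on the history through $s_{t+1}$, where $z_t\in B$. The rest of the policy, with the true transitions, is a plan from $s_{t+1}$. Hence $W_t$ has conditional mean at least $f(s_{t+1})$.

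The intervals $[t,t+W_t)$ for visits at times $t\le H$ are disjoint and lie in $[1,H+m)$. Therefore $\mathbb E\,c(z)\le H+m\le2H$. Also, $\mathbb E\,c(z)$ equals the expected number of visits to $z$ times $\sum_yP_z(y)f(y)$. Maximizing over the policy proves (a).

(b) Let $I$ be the set of visit times in $[t_1,t_1+m)$. Their waits end inside the episode and cover this interval, so $\sum_{t\in I}W_t\ge m$. Each such $W_t$ has conditional mean exactly $f(s_{t+1})$, because a wait does not depend on the transition out of the next visit.

Let $J$ consist of those $t\in I$ at which the accumulated credit, including $f(s_{t+1})$, is at most $m/2$. Membership of $t$ in $J$ is determined by the history through $s_{t+1}$. Thus
$$\mathbb E\sum_{t\in J}W_t=\mathbb E\sum_{t\in J}f(s_{t+1})\le m/2 .$$
If the total credit is at most $m/2$, then $J=I$ and $\sum_{t\in J}W_t\ge m$. By Markov's inequality this has probability at most $1/2$. ∎

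**The exploration procedure.** Start with $B=\emptyset$ if $H<\Lambda$, and with all pairs in $B$ otherwise. Each round consists of two episodes.

1. *Certifying episode.* Choose a plan that maximizes the probability of visiting $B$ by time $H-2m$, and follow its policy until the first visit. After each visit to $B$, follow the policy of the return plan from the new state, acting arbitrarily if that plan runs out. At the end, certify each pair with $c(z)\ge m/(2SA)$. If $B$ is empty, play any policy.

2. *Refining episode.* Play the policy of a plan that maximizes $\mathbb E[u(\tau)\mathbf 1\{\tau\text{ avoids }B\}]$.

A subscript $k$ will denote an object at the start of episode $k$.

**Lemma 3 (Certification Is Sound).** *Consider at most $K$ episodes in which $B$ is initialized as above and changes only by the rule in step 1. With probability at least $1-1/K$, the sets are valid throughout, including at the end. Moreover,*
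$$\mathbb E\sum_ku_k(\tau_k)\le\Gamma.\tag{4}$$

*Proof.* For each $z$, draw in advance an infinite i.i.d. list from $P_z$, and let the $j$th visit to $z$ use the $j$th entry. Appendix B shows that, with probability at least $1-1/K$, the following hold for all $z$.

- **(E1)** For all $j$ and $y$, the frequency of $y$ among the first $j$ entries is at most $\Lambda P_z(y)$.
- **(E2)** The final count $N(z)$ is at most $\Lambda U(z)$.
- **(E3)** For each power of two $j\in[U(z)/(2\Lambda^3),\,\Lambda U(z)]$, the empirical distribution of the first $j$ entries is within $SL/j$ of $P_z$ in $h^2$.

Assume these events. We show by induction over episodes that
$$U(z)\le\Lambda^3\bar N(z)\quad\text{for every certified }z.\tag{5}$$
Initially this holds because either no pair is certified or $U(z)\le H<\Lambda$.

Equation 5 implies validity. If $N(z)=0$, then $\mathcal P_z$ contains every distribution. Otherwise $\hat P_z$ uses $j\in(N(z)/2,N(z)]$ samples. For certified $z$, Equation 5 and (E2) place $j$ in the range of (E3), so $h^2(\hat P_z,P_z)\le2SL/N(z)=\beta/(4N(z))$.

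Now suppose the sets are valid during an episode that certifies $z$. With $N(z)$ counted after that episode, (E1) gives
$$\frac m{2SA}\le c(z)\le\Lambda N(z)\sum_yP_z(y)f(y).$$
Lemma 2(a) then yields
$$U(z)\le\frac{4SAH\Lambda}{m}N(z)\le8SA\Lambda^2N(z)\le\Lambda^3N(z).$$
Counts never decrease, so the induction is complete.

Let $\nu_k(z)$ count the visits to $z$ in episode $k$. Then
$$u_k(\tau_k)\le\beta\sum_{z\notin B_k}\min\{1,\nu_k(z)/\bar N_k(z)\}.$$
Fix $z$ and sum over the episodes at whose start it is certified. Those with $N_k(z)=0$ contribute at most one in total. For the others, use $\min\{1,x\}\le2\ln(1+x)$. The logarithms telescope, and by Equation 5 and (E2) the count grows by a factor of at most $\Lambda^4$. The sum for $z$ is therefore at most $1+8\ln\Lambda\le5L$.

This gives $\sum_ku_k(\tau_k)\le40S^2AL^2$. Failure of (E1)–(E3) adds at most one to the expectation. ∎

Define $\bar u(\tau)=1$ if $\tau$ visits $B$, and $\bar u(\tau)=u(\tau)$ otherwise. For each fixed $\tau$, this can only decrease as training proceeds.

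**Theorem 1 (Horizon-Free Model Learning).** *After $n\le K/2$ rounds, $w=\max_\pi\mathbb E_\pi\bar u$ satisfies $\mathbb E\,w\le65\Gamma/n$. The trajectory laws $\mathbb P^\pi$ and $\hat{\mathbb P}^\pi$ under $P$ and $\hat P$ satisfy*
$$\mathbb E\max_\pi\mathrm{TV}(\mathbb P^\pi,\hat{\mathbb P}^\pi)\le8\sqrt{65\Gamma/n}+1/K.$$

*Proof.* Consider a round with certifying episode $k$ and refining episode $k+1$. Since $\bar u$ decreases and $B$ shrinks, $w\le\rho_k+\alpha_{k+1}$, where
$$\rho_k=\max_\pi\mathbb P^\pi(\text{visit }B_k),\qquad\alpha_{k+1}=\max_\pi\mathbb E_\pi[u_{k+1}\mathbf 1\{\text{avoid }B_{k+1}\}].$$
We bound each term conditionally on the past, assuming validity at the start of the episode concerned. In each case $\mathbb P$ is the true law of the policy played.

*The refining episode.* The chosen plan has value at least $\alpha_{k+1}$. Its objective vanishes once $B$ is visited, so its hybrid law gives the same value. The objective is at most $u_{k+1}$, so Equation 2 gives
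$$\alpha_{k+1}\le34\,\mathbb E_{\mathbb P}u_{k+1}.$$

*The certifying episode.* If $B_k$ is empty, then $\rho_k=0$. Otherwise we first show that the last $2m$ steps matter little. Related truncations appear in [21, 23].

Let $X_j(s)$ be the largest true probability of visiting $B_k$ within $j$ steps from $s$, and let $D_j=\|X_{j+1}-X_j\|_\infty$. The Bellman map taking $X_j$ to $X_{j+1}$ is nonexpansive and independent of $j$, so $D_j$ is nonincreasing. Each of the $S$ coordinates of $X_j$ is nondecreasing within $[0,1]$, so $\sum_{j\ge0}D_j\le S$. Hence $D_j\le S/(j+1)$, and
$$\rho_k-X_{H-2m}(s_1)\le\frac{2mS}{H-2m+1}\le\frac{4S}\Lambda .$$

Let $\mathbb Q$ be the hybrid law of the combined plan used in step 1. Let $C_k$ be the event that the total credit exceeds $m/2$. Under $\mathbb Q$, a visit occurs by time $H-2m$ with probability at least $X_{H-2m}(s_1)$. Lemma 2(b) and Equation 2 give
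$$\rho_k\le\frac{4S}\Lambda+2\,\mathbb Q(C_k)\le\frac{4S}\Lambda+4\,\mathbb P(C_k)+64\,\mathbb E_{\mathbb P}u_k .$$

*Summing over rounds.* Each occurrence of $C_k$ certifies a new pair, so there are at most $SA$ occurrences. Invalid sets add at most $1/K$ per episode in expectation. By Equation 4,
$$n\,\mathbb E\,w\le4Sn/\Lambda+4SA+64\Gamma+1\le65\Gamma .$$

Finally, under validity, Lemma 1 applies to $\mathbb P^\pi$ and $\hat{\mathbb P}^\pi$ with $b_t=\beta/\bar N(z_t)$ at certified pairs and $b_t=2$ elsewhere. The truncated sum is then $\bar u$, so Equation 2 bounds the total variation by $8\sqrt w$. Jensen's inequality finishes the proof. ∎

Taking $K=2n$ gives expected error $\varepsilon$ after $\tilde O(S^2A/\varepsilon^2)$ episodes. This is the order already required for additive rewards [12]. Compared with [20], it removes the remaining dependence on $H$ and covers every bounded objective on trajectories.

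### 3.3 Learning From Returns

One source of horizon dependence remains. Regression bounds involve the sizes of $\theta$ and $\phi$, and both may be enormous. We avoid this by noting that any trajectory assembled from observed transitions is possible. Its mean score must then lie in $[0,1]$, even if it has never been played.

Run $n=\lceil SL\sqrt{AK}\rceil$ rounds of exploration. If $2n\ge K$, the regret is at most $2n$ and there is nothing more to prove. Otherwise, freeze $B$. Let $\mathcal T$ be the set of trajectories from $s_1$ that, at this moment, have $\bar u(\tau)<1$ and use only observed transitions.

Choose $\tau^1,\dots,\tau^{d'}\in\mathcal T$ whose features form a basis of maximum volume for the span of $\phi(\mathcal T)$. This is a barycentric spanner [3]. Let $\psi(\tau)$ be the coordinates of $\phi(\tau)$ in this basis for $\tau\in\mathcal T$, and set $\psi=0$ outside $\mathcal T$. Cramer's rule gives $\psi(\tau)\in[-1,1]^{d'}$. With $\vartheta_i=\mu(\tau^i)\in[0,1]$, we obtain
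$$\mu(\tau)\mathbf 1\{\tau\in\mathcal T\}=\langle\vartheta,\psi(\tau)\rangle,\qquad\|\vartheta\|_2\le\sqrt d,\qquad\|\psi(\tau)\|_2\le\sqrt d.\tag{6}$$

In each remaining episode $k$, with sums taken over the earlier episodes after exploration, set
$$\Sigma_k=I+\sum_j\psi(\tau_j)\psi(\tau_j)^\top,\qquad\hat\vartheta_k=\Sigma_k^{-1}\sum_j\psi(\tau_j)Y_j .$$
Let $R=\sqrt d+\tfrac12\sqrt{d\ln(K(1+Kd))}$, and let $\mu_k^+(\tau)$ be
$$\langle\hat\vartheta_k,\psi(\tau)\rangle+R\,\|\psi(\tau)\|_{\Sigma_k^{-1}}$$
clipped to $[0,1]$. Play the policy of a plan that maximizes $\mathbb E\,\mu_k^+$. Continue to update the counts and the sets $\mathcal P_z$.

**Theorem 2 (Horizon-Free Regret From Returns).** *Under Assumption 1, for every $H$, this algorithm satisfies*
$$\mathrm{Reg}(K)\le C\,(S\sqrt A+d)\sqrt K\,\ln(2SAdK),$$
*where $C$ is an absolute constant.*

*Proof.* We first bound $p=\max_\pi\mathbb P^\pi(\tau\notin\mathcal T)$, using the data at the end of exploration. Under any policy, the event $\bar u=1$ has probability at most $w$.

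The event $\{\bar u<1,\ \tau\notin\mathcal T\}$ has probability zero under $\hat P$. Indeed, $\bar u<1$ forces every pair on $\tau$ to have been visited, and $\hat P$ uses only observed transitions at such pairs. Under validity, Equation 1 bounds the true probability of this event by $16w$. Therefore
$$\mathbb E\,p\le17\cdot65\,\Gamma/n+1/K .$$

Next we apply two results of Abbasi-Yadkori, Pál and Szepesvári [1, Theorem 2 and Lemma 11], conditionally on the exploration phase. For ridge regression with conditionally $\frac12$-sub-Gaussian noise and the norm bounds of Equation 6, they state the following.

- With probability at least $1-1/K$, $\|\hat\vartheta_k-\vartheta\|_{\Sigma_k}\le R$ for all $k$.
- Always, $\sum_k\min\{1,\|\psi(\tau_k)\|^2_{\Sigma_k^{-1}}\}\le2d\ln(1+K)$.

The noise condition holds because the responses $Y_k\mathbf 1\{\tau_k\in\mathcal T\}$ lie in $[0,1]$ and have the means given in Equation 6. When the first inequality holds at episode $k$, we have pointwise
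$$\mu\mathbf 1_{\mathcal T}\le\mu_k^+\le\mu\mathbf 1_{\mathcal T}+e_k,\qquad\text{where }e_k=2R\min\{1,\|\psi\|_{\Sigma_k^{-1}}\}.$$

Suppose also that the sets are valid at episode $k$. Since $\mu_k^+$ vanishes on trajectories that visit $B$, the value of the chosen plan equals its value under the hybrid law $\mathbb Q$. Optimism and Equation 2 give
$$\max_\pi\mathbb E_\pi\mu\ \le\ p+\mathbb E_{\mathbb Q}\mu_k^+\ \le\ p+\mathbb E_{\mathbb P}\mu+\mathbb E_{\mathbb P}e_k+8\sqrt{\mathbb E_{\mathbb P}u_k}.$$

Both suppositions are determined before episode $k$, and they fail with total probability at most $2/K$. Summing over episodes and using Cauchy–Schwarz and Equation 4,
$$\mathrm{Reg}(K)\le2n+K\,\mathbb E\,p+2+2R\sqrt{2dK\ln(1+K)}+8\sqrt{K\Gamma}.$$
The term containing $R$ is $O(d\sqrt K\ln(2dK))$. Every other term is $O(SL\sqrt{AK})$. ∎

## 4 Demonstration of Tightness

For additive rewards $r(s,a)$, Theorem 2 gives $\tilde O(SA\sqrt K)$. We now construct an environment in which this rate is necessary, even with known transitions and nonnegative rewards.

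### 4.1 A Cycle With Scheduled Actions

We want every good policy to make order $SA$ separate binary choices per episode, with no cheap way to repeat one of them. We enforce this by choosing a potential first and fitting the rewards to it.

Let $H=(S-1)\lfloor A/2\rfloor$. There is one absorbing state, and the other $S-1$ states form a cycle. Until it is absorbed, the agent is at position $t\bmod(S-1)$ at time $t$. For each $i\in\{1,\dots,H\}$, position $i\bmod(S-1)$ has two actions, $(i,+1)$ and $(i,-1)$. If $A$ is odd, the spare action duplicates another. Define
$$\Phi_{H+1}=0,\qquad\Phi_t=\Phi_{t+1}+\frac{(1-\Phi_{t+1})^2}{4H},\qquad v_t=\Phi_{t+1}.$$
All these values lie in $[0,1/4]$, and consecutive values differ by at least $1/(8H)$.

Action $(i,\epsilon)$ leads to absorption with probability $(1-v_i)/(2H)$, and otherwise advances along the cycle. For hidden signs $\sigma\in\{\pm1\}^H$ and $\Delta=1/(20\sqrt K)$, its reward is
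$$\frac1{4H}+\frac{1-v_i^2}{4H}+\epsilon\sigma_i\Delta .$$
The absorbing state pays $1/(4H)$ per step. The score $Y$ is a Bernoulli variable whose mean is the sum of the rewards.

If index $i$ is played at time $t$, shaping the middle term by $\Phi$, with zero potential after absorption, gives in expectation
$$\frac{1-v_i^2}{4H}+\Big(1-\frac{1-v_i}{2H}\Big)\Phi_{t+1}-\Phi_t=-\frac{(v_i-v_t)^2}{4H}.\tag{7}$$
This is zero if $i=t$. Otherwise it is at most $-1/(256H^3)$, and we call the step *off schedule*.

**Theorem 3 (Matching Lower Bound).** *Let $S,A\ge2$ and $K\ge(SA)^{12}$. For every learner there is a $\sigma$ for which $\mathrm{Reg}(K)\ge SA\sqrt K/480$.*

*Proof.* We have $SA/6\le H\le SA/2$, so $\sqrt K\ge64H^6$ and $\Delta\le1/(1280H^6)$. In particular, all rewards are nonnegative and $\mu\in[1/4,5/8]$.

In an episode, let $M$ count the off-schedule steps, let $E$ count the steps with $\epsilon\ne\sigma_i$, and let $T$ count the steps taken on the cycle. Telescoping Equation 7, the expected score is at most
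$$\tfrac14+\Phi_1-\frac{\mathbb E M}{256H^3}+\Delta\,\mathbb E[T-2E].$$
Equality holds for the policy that stays on schedule and always picks the correct sign. Couple the learner with this policy until its first off-schedule step. This shows that the learner's $\mathbb E T$ exceeds that policy's by at most $H\,\mathbb E M$. The regret of the episode is therefore at least
$$\frac{\mathbb E M}{512H^3}+2\Delta\,\mathbb E E\ \ge\ 2\Delta\,\mathbb E[M+E].\tag{8}$$

Suppose some $\sigma$ leads to at least $K/H^2$ off-schedule steps in expectation over the whole run. Then the regret is at least $K/(512H^5)\ge H\sqrt K/8$, and we are done. Assume from now on that no $\sigma$ does.

Flipping $\sigma_i$ changes $\mu(\tau)$ by at most $2\Delta$ when $M=0$, and by at most $2\Delta H$ in any case. Bernoulli distributions with means $x,x'\in[1/4,5/8]$ have relative entropy at most $\frac{16}3(x-x')^2$. The transitions do not depend on $\sigma$. By the chain rule, the relative entropy between the laws of the two runs is at most
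$$\tfrac{16}3\cdot4\Delta^2\,(K+H^2\cdot K/H^2)\le\tfrac18 .$$
By Pinsker's inequality, their total variation distance is at most $1/4$.

Let $G_i^\pm$ count the episodes in which the agent is on the cycle at time $i$ and picks sign $\pm1$ at that time. Absorption has probability at most $1/2$ per episode, so $\mathbb E[G_i^++G_i^-]\ge K/2$. For two sign vectors that differ only at $i$, it follows that
$$\mathbb E_{\sigma_i=+1}G_i^-+\mathbb E_{\sigma_i=-1}G_i^+\ge K/2-K/4=K/4 .$$

Picking sign $-\sigma_i$ at time $i$ contributes to $M$ or to $E$. Averaging Equation 8 over uniform $\sigma$ thus gives regret at least $2\Delta\cdot H\cdot K/8=H\sqrt K/80\ge SA\sqrt K/480$. ∎

#### 4.1.1 Discussion

With nonnegative rewards revealed at each step, the horizon-free rate for large $K$ is $\tilde\Theta(\sqrt{SAK})$ [23]. With one noisy score per episode, Theorems 2 and 3 show that the worst case over horizons is $\tilde\Theta(SA\sqrt K)$. Credit assignment therefore costs a factor of about $\sqrt{SA}$. That cost is already reached at a horizon of order $SA$. Longer episodes and signed rewards can increase it by at most a logarithm in $SAK$.

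## 5 Conclusion

Tabular reinforcement learning with stationary transitions remains horizon-free when only the return is bounded and observed. The proof uses expected waiting times to assign elapsed time to individual state-action pairs. The resulting credit tells the learner when a visit count has little room left to grow.

Two questions remain open. Our algorithm optimizes over history-dependent plans, and we do not know whether the same rate is achievable in polynomial time for additive rewards. Our bounds also differ by a logarithmic factor, and the lower bound requires $K\ge(SA)^{12}$.

## Appendix A: Proof of Lemma 1

Let $\zeta$ be the first $t$ with $\sum_{j\le t}b_j>1$, or infinity if there is none. Define
$$\ell_t=\tfrac12b_t\mathbf 1\{t<\zeta\}+\mathbf 1\{t=\zeta\}.$$
This depends only on the history through $z_t$, and $\sum_t\ell_t\le\frac32u$.

Let $a_t$ be the sum of $\sqrt{\mathbb P(x)\mathbb Q(x)}$ over histories $x$ with $t$ transitions and $\zeta>t$. Then $a_0=1$. Since $\sum_y\sqrt{p_t(y)q_t(y)}\ge1-b_t/2$,
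$$a_{t-1}-a_t\le\sum_x\sqrt{\mathbb P(x)\mathbb Q(x)}\,\ell_t(x),$$
where $x$ ranges over histories with $t-1$ transitions. Such a history determines $z_t$, because the policy is deterministic.

Sum over $t$ and apply Cauchy–Schwarz over the pairs $(t,x)$. Writing $\eta=h(\mathbb P,\mathbb Q)$, we get
$$\eta^2\le2(1-a_H)\le3\sqrt{\mathbb E_{\mathbb P}u\cdot\mathbb E_{\mathbb Q}u}.$$

For any $g$ with values in $[0,1]$, the triangle inequality gives
$$\left|\sqrt{\mathbb E_{\mathbb Q}g}-\sqrt{\mathbb E_{\mathbb P}g}\right|\le\|\sqrt{g\mathbb Q}-\sqrt{g\mathbb P}\|_2\le\eta.\tag{9}$$
Take $g=u$ and put $\xi=\sqrt{\mathbb E_{\mathbb P}u}$. Then $\eta^2\le3\xi(\xi+\eta)$, which forces $\eta\le4\xi$. Equation 9 now gives Equation 1.

The first part of Equation 2 follows by squaring. The second follows because the two square roots in Equation 1 sum to at most two. ∎

## Appendix B: The Events in Lemma 3

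**(E1).** The running averages of i.i.d. indicators form a nonnegative reverse martingale. By Doob's maximal inequality [6], their supremum exceeds $\Lambda$ times their mean with probability at most $1/\Lambda$. A union bound over $z$ and $y$ gives failure probability at most $S^2A/\Lambda$.

**(E2).** The final count has mean at most $KU(z)$. Markov's inequality and a union bound give failure probability at most $SAK/\Lambda$.

**(E3).** Let $\hat q$ be the average of $j$ independent Bernoulli$(q)$ variables. The Chernoff–Hoeffding bound [18] gives
$$\Pr\big(\mathrm{kl}(\hat q\,\|\,q)>L/j\big)\le2e^{-L},$$
and $\mathrm{kl}(\hat q\,\|\,q)\ge(\sqrt{\hat q}-\sqrt q)^2$. Outside these events, summing over the $S$ successors gives the bound in (E3).

The range of $j$ in (E3) is deterministic. It contains at most $4\log_2\Lambda+2\le2\Lambda$ powers of two, regardless of $H$. Since $e^{-L}=\Lambda^{-2}$, the failure probability is at most $4S^2A/\Lambda$.

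The three failure probabilities sum to at most $(5S^2A+SAK)/\Lambda\le1/K$. ∎
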